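\documentclass[12pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\nJ}{\nabla\J}
\newcommand{\mb}{\mathsf{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tkh}{\theta_{k+\frac12}}
\newcommand{\esp}[1]{\mathbb{E}\left[#1\right]}

\title{A short convergence proof for Step-Tuned SGD\\ in non-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castera, Bolte, F\'evotte and Pauwels proved that if the iterates of Step-Tuned SGD are uniformly bounded, then almost surely the loss converges and its gradient vanishes. They also obtained a rate in expectation. We give a self-contained proof of their full theorem in about one page. The original argument quotes the Robbins--Siegmund theorem and a lemma of Alber, Iusem and Solodov. We replace both by one telescoping inequality, which comes from the convexity of $t\mapsto t^3$ on $[0,\infty)$. We apply it first to the gradients and then to the tails of the noise series. No martingale convergence theorem is used.
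\end{abstract}

\section{Introduction}

Training a neural network amounts to minimizing a non-convex loss $\J\colon\R^P\to\R$ whose gradient is only estimated on random mini-batches $\mb_k$. Most methods for this task derive from stochastic gradient descent (SGD),
\[
\theta_{k+1}=\theta_k-\eta_k\nJ_{\mb_k}(\theta_k).
\]
Step-Tuned SGD, introduced by Castera, Bolte, F\'evotte and Pauwels \cite{castera}, takes two steps on each mini-batch. The two gradients give a curvature estimate, from which the next step-size is computed. The main theorem of \cite{castera} makes three assertions: a rate for the expected squared gradient norm, almost sure convergence of the gradients to zero, and almost sure convergence of the loss.

The rate comes from a telescoping sum of expectations. The two almost sure assertions are usually obtained with two further tools: a martingale convergence theorem, and a lemma that rules out oscillations of the gradient norm. Are these tools needed here?

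Our starting point is that the noise enters the loss only through its inner product with the gradient. The sum that gives the rate therefore also bounds the variance of the noise still to come. As a result, the gradients and the tails of the noise series share two properties: they move by at most a multiple of the step-size, and their squares are summable against the step-sizes. A few lines show that such a sequence tends to zero.

In summary, this note does the following:\\
--\ It merges the two steps on a mini-batch into one perturbed step, so that one Taylor expansion suffices.\\
--\ It derives both almost sure assertions from one elementary inequality (Lemma~\ref{lem:cube}), without stopping times, crossing arguments or martingale convergence.\\
--\ It recovers the theorem of \cite{castera} and its corollary with no additional assumption (Theorem~\ref{thm:main} and Corollary~\ref{cor:lip}).

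\paragraph{Structure of the paper.} Earlier proofs and the ideas we borrow are discussed in Section~\ref{sec:related}. Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:theory} states the results and outlines the argument. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Related work}\label{sec:related}

The proof in \cite{castera} applies the descent lemma to each half-step and bounds the resulting cross terms. It then quotes the Robbins--Siegmund theorem \cite{robbins}, which rests on supermartingale convergence, and a lemma on sequences of Alber, Iusem and Solodov \cite[Proposition~2]{alber}. That lemma is commonly proved by contradiction, using two interlaced sequences of crossing times; see Mairal \cite[Lemma~A.5]{mairal}.

The same two kinds of tools appear in the simplest analyses of SGD that we know. Orabona \cite{orabona} shortened the proof of Bertsekas and Tsitsiklis \cite{bertsekas} by combining martingale convergence with an extension of the lemma of \cite{alber}. Liu and Yuan \cite{liu} carried this over to momentum methods. The unified theorem of Li and Milzarek \cite{li} also combines martingale convergence with crossing times, and martingale convergence remains the basis of the recent treatments \cite{mukherjee,weissmann}. Karandikar, Rao and Vidyasagar \cite{karandikar} use a generalized law of large numbers instead, but they assume a unique critical point and verify that law through martingale convergence. These works allow unbounded noise, which we do not treat: our argument uses the bounded stochastic gradients provided by the hypotheses of \cite{castera}.

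Several of our ingredients are known. Viewing consecutive steps as one step with an error is standard for incremental methods \cite{bertsekas}, and so is summing the descent inequality in expectation \cite[Theorem~4.10]{bottou}. The convergence asserted in Lemma~\ref{lem:cube} is a variant of the lemmas of \cite{alber,orabona}. Its proof is a discrete form of a device from control theory, where a square-integrable Lipschitz function is shown to vanish at infinity by differentiating a power of it; see Tao \cite{tao} and Farkas and Wegner \cite{farkas}. Passing from second moments and slow variation to almost sure convergence is also the idea of the Davenport--Erd\H{o}s--LeVeque criterion \cite{davenport} and of Lyons' strong laws \cite{lyons}. What we have not seen elsewhere is the use of the descent estimate to bring the noise tails under the same inequality as the gradients. This is the step that removes martingale convergence.

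\section{The algorithm}\label{sec:algo}

The setting and the method are those of \cite{castera}.

\subsection{Mini-batch sub-sampling}

Let $\J_1,\ldots,\J_N\colon\R^P\to\R$ be of class $C^2$. For a non-empty set $\mb\subset\{1,\ldots,N\}$, put
\[
\J=\frac1N\sum_{n=1}^N\J_n,\qquad \J_\mb=\frac1{|\mb|}\sum_{n\in\mb}\J_n .
\]
The mini-batches $(\mb_k)_{k\in\N}$ are independent, identically distributed and unbiased: $\esp{\nJ_{\mb_k}(\theta)}=\nJ(\theta)$ for every fixed $\theta\in\R^P$.

\subsection{Step-Tuned SGD}

Fix $\alpha,\nu,\tilde m,\tilde M>0$, $\beta\in[0,1)$ and $\delta\in(0,1/2)$.\footnote{The value $\beta=1$ is also listed in \cite{castera}, but $\hat G_k$ is then $0/0$. Our proof holds under any fixed convention for this quotient.} The decay schedule
\[
a_k=(k+1)^{-1/2-\delta}
\]
is decreasing, with $\sum_k a_k=\infty$ and $\sum_k a_k^2<\infty$. Starting from $\theta_0\in\R^P$, $\gamma_0=1$ and $G_{-1}=0$, iteration $k\in\N$ sets $\eta_k=\alpha\gamma_k a_k$ and computes
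\[
\tkh=\theta_k-\eta_k\nJ_{\mb_k}(\theta_k),\qquad
\theta_{k+1}=\tkh-\eta_k\nJ_{\mb_k}(\tkh).
\]
It then forms $d_k=\tkh-\theta_k$ and
\[
G_k=\beta G_{k-1}+(1-\beta)\big(\nJ_{\mb_k}(\tkh)-\nJ_{\mb_k}(\theta_k)\big),\qquad
\hat G_k=\frac{G_k}{1-\beta^{k+1}} .
\]
Finally $\gamma_{k+1}=\min(\max(s_k,\tilde m),\tilde M)$, where $s_k=\|d_k\|^2/\langle\hat G_k,d_k\rangle$ if the denominator is positive, and $s_k=\nu$ otherwise.

We use the tuning rule only through two immediate properties.
\begin{itemize}
\item[(P1)] $\theta_k$ and $\eta_k$ are functions of $\mb_0,\ldots,\mb_{k-1}$. In particular, they take finitely many values, so every real function of them and of $\mb_k$ is integrable.
\item[(P2)] $c\,a_k\le\eta_k\le c'a_k$, with $c=\alpha\min(1,\tilde m,\tilde M)>0$ and $c'=\alpha\max(1,\tilde M)$.
\end{itemize}

\section{Theoretical results}\label{sec:theory}

\subsection{Main result}

\begin{theorem}[{\cite[Theorem~1]{castera}}]\label{thm:main}
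Run Step-Tuned SGD from $\theta_0\in\R^P$. Suppose that, for some constant $C_1>0$, we have $\sup_{k\in\frac12\N}\|\theta_k\|<C_1$ almost surely. Then, along $k\in\N$,
\begin{itemize}
\item[(i)] $\displaystyle\min_{0\le j<k}\esp{\|\nJ(\theta_j)\|^2}=O\big(k^{-(1/2-\delta)}\big)$ for $k\ge1$;
\item[(ii)] $\|\nJ(\theta_k)\|^2\to0$ almost surely;
\item[(iii)] $\J(\theta_k)$ has a finite limit almost surely.
\end{itemize}
\end{theorem}

\subsection{Replacing the boundedness assumption}

As in \cite{castera}, global regularity of the loss can take the place of the bound on the iterates.

\begin{corollary}[{\cite[Corollary~2]{castera}}]\label{cor:lip}
Suppose that every $\J_n$ is bounded below and that $\J_n$ and $\nJ_n$ are Lipschitz on $\R^P$. Then (i)--(iii) hold for every $\theta_0\in\R^P$, with no assumption on the iterates.
\end{corollary}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

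Write $g_k=\nJ(\theta_k)$. The proof, given in Appendix~\ref{sec:proofs}, runs as follows.
\begin{itemize}
\item One iteration changes the loss by $-2\eta_k\|g_k\|^2+\xi_k+O(a_k^2)$, where $\xi_k$ is a centered noise of size $O(a_k\|g_k\|)$. Summing expectations gives $\sum_k a_k\esp{\|g_k\|^2}<\infty$, hence (i).
\item A sequence $X_k$ with increments $O(a_k)$ and $\sum_k a_k\esp{\|X_k\|^2}<\infty$ tends to zero almost surely, as one sees by telescoping $\|X_k\|^3$. The choice $X_k=g_k$ gives (ii).
\item By the first point, the tail $R_k=\sum_{j\ge k}\xi_j$ has variance $O(a_k)$. We may therefore also choose $X_k=R_k$, which gives (iii).
\end{itemize}

\section{Conclusion}

The convergence guarantees of Step-Tuned SGD follow from one expansion of the loss and one convexity inequality used twice. Besides Taylor's formula and elementary properties of expectations, the only general fact required is that an orthogonal series with summable squared norms converges in $L^2$. The proof applies unchanged to any tuning rule satisfying (P1) and (P2).

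\appendix
\section{Proof of the theoretical results}\label{sec:proofs}

\subsection{Preliminary lemma}

\begin{lemma}\label{lem:cube}
Let $C>0$, and let $(X_k)_{k\in\N}$ be random vectors such that $\|X_{k+1}-X_k\|\le Ca_k$ almost surely for every $k$, and $\sum_k a_k\esp{\|X_k\|^2}<\infty$. Then $X_k\to0$ almost surely.
\end{lemma}

\begin{proof}
Put $u_k=\|X_k\|$. The sum $\sum_k a_ku_k^2$ has finite expectation, so it is almost surely finite. Since $\sum_k a_k=\infty$, this forces $\liminf_k u_k=0$. By convexity of $t\mapsto t^3$ on $[0,\infty)$,
\[
u_k^3-u_{k+1}^3\le 3u_k^2\,(u_k-u_{k+1})\le 3C\,a_ku_k^2 .
\]
Sum over $n\le k<m$ and let $m\to\infty$ along a subsequence on which $u_m\to0$. This gives $u_n^3\le3C\sum_{k\ge n}a_ku_k^2$, which tends to $0$ as $n\to\infty$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely, all iterates lie in the ball $\mathsf C=\{\theta:\|\theta\|\le C_1\}$. On this compact convex set, $\J$ is bounded below and the $\nJ_n$ are bounded and Lipschitz, as are their finitely many averages $\nJ_\mb$ and $\nJ$. Below, each $O(\cdot)$ holds almost surely, with a deterministic constant independent of $k$. Put $g_k=\nJ(\theta_k)$ and $h_k=\nJ_{\mb_k}(\theta_k)$.

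By (P2) we have $\tkh-\theta_k=O(a_k)$. Hence $\nJ_{\mb_k}(\tkh)=h_k+O(a_k)$, and
\begin{equation}\label{eq:step}
\theta_{k+1}-\theta_k=-2\eta_kh_k+O(a_k^2)=O(a_k).
\end{equation}
Since $\nJ$ is Lipschitz on $\mathsf C$, Taylor's formula gives
\begin{equation}\label{eq:loss}
\J(\theta_{k+1})-\J(\theta_k)=-2\eta_k\|g_k\|^2+\xi_k+O(a_k^2),
\qquad\text{where }\ \xi_k=2\eta_k\langle g_k,g_k-h_k\rangle .
\end{equation}
Note that $\xi_k=O(a_k\|g_k\|)=O(a_k)$. Moreover $\esp{\xi_k\mid\mb_0,\ldots,\mb_{k-1}}=0$, by (P1) and because $\mb_k$ is unbiased and independent of the earlier mini-batches.

\medskip\noindent\emph{(i) The rate.}
Take expectations in \eqref{eq:loss} and sum over $k$. The left-hand side telescopes, $\J$ is bounded below on $\mathsf C$, $\sum_k a_k^2<\infty$ and $\eta_k\ge c\,a_k$. Therefore
\begin{equation}\label{eq:sum}
S\stackrel{\mathrm{def}}{=}\sum_{k=0}^{\infty}a_k\,\esp{\|g_k\|^2}<\infty .
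\end{equation}
As $\sum_{j<k}a_j\ge k\,a_{k-1}=k^{1/2-\delta}$, we obtain $\min_{j<k}\esp{\|g_j\|^2}\le S/k^{1/2-\delta}$.

\medskip\noindent\emph{(ii) The gradients.}
By \eqref{eq:step}, $g_{k+1}-g_k=O(a_k)$. In view of \eqref{eq:sum}, Lemma~\ref{lem:cube} gives $g_k\to0$ almost surely.

\medskip\noindent\emph{(iii) The values.}
For $j<k$, the variable $\xi_j$ is a function of $\mb_0,\ldots,\mb_{k-1}$, so $\esp{\xi_j\xi_k}=0$. Since also $\sum_k\esp{\xi_k^2}<\infty$, the tails $R_k=\sum_{j\ge k}\xi_j$ exist as limits in $L^2$. Using $a_j\le a_k$ for $j\ge k$ and then \eqref{eq:sum},
\begin{equation}\label{eq:tail}
\esp{R_k^2}=\sum_{j\ge k}\esp{\xi_j^2}
=O\Big(a_k\sum_{j\ge k}a_j\,\esp{\|g_j\|^2}\Big)=O(a_k).
\end{equation}
Thus $\sum_k a_k\esp{R_k^2}<\infty$, while $R_{k+1}-R_k=-\xi_k=O(a_k)$. By Lemma~\ref{lem:cube}, $R_k\to0$ almost surely, so $\sum_{j<k}\xi_j=R_0-R_k$ converges almost surely. The other two terms on the right of \eqref{eq:loss} are almost surely absolutely summable, by (P2), \eqref{eq:sum} and $\sum_k a_k^2<\infty$. Hence $\J(\theta_k)$ has a finite limit almost surely.
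\end{proof}

\subsection{Proof of the corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
The proof above uses only that the iterates lie in a convex set $\mathsf C$ on which $\J$ is bounded below and the $\nJ_n$ are bounded and Lipschitz. The gradient of a Lipschitz function is bounded by its Lipschitz constant, so under the hypotheses of the corollary we may take $\mathsf C=\R^P$.
\end{proof}

\end{document}
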